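# Near-Optimal Variance Reduction for Every Dataset with Metric Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similar training examples have similar gradients, and many optimization methods exploit this through neighborhoods, clusters, coresets or interpolation. It has remained unknown how much can be gained on a given dataset. We answer this question for smooth convex losses whose gradients are Lipschitz in the data. For every metric and every data distribution, we give an explicit quantity, computed from the masses of balls, that equals the dimension-free randomized oracle complexity up to logarithmic factors. It corresponds to a clustering problem that trades the mean distance to the centers against the sum of the square roots of the cluster masses. The characterization extends to smoothness of any order in the data and to objectives that are not strongly convex.

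## 1 Introduction

Training a model on a dataset $Z$ with weights $P$ often amounts to solving

$$\min_{x\in X}\Big\{F(x):=\mathbb E_{z\sim P}[f(x,z)]+\frac\mu2\|x\|^2\Big\},\tag{1}$$

where $X\subseteq\mathbb R^p$ is closed and convex and each loss $f(\cdot,z)$ is convex and $L$-smooth. The set $Z$ may be finite, or infinite as with data augmentation. Write $\kappa=L/\mu$. Up to logarithms, accuracy $\epsilon$ costs $\sqrt\kappa+\sigma^2/\mu\epsilon$ gradients when the gradient variance is $\sigma^2$ [9], and $n+\sqrt{n\kappa}$ gradients when there are $n$ examples [1].

Both bounds are optimal in the worst case [18, 22], but the hard instances consist of unrelated examples. Real datasets have near-duplicates, dense regions, long tails and low-dimensional parts. This structure is described by a metric on $Z$ that is available before any gradient is computed. We ask the following question.

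> Given a dataset and a metric for which gradients are Lipschitz in the data, how many gradients are necessary and sufficient to solve (1)?

We show that the answer is a quantity $\Gamma_\epsilon$ that satisfies, up to universal constants,

$$\Gamma_\epsilon\asymp\inf_{\text{clusterings}}\Big\{\sum_j\big(1+\sqrt{\kappa P_j}\big)+\frac{W^2}{\mu\epsilon}\Big\},\tag{2}$$

where $P_j$ is the mass of cluster $j$ and $W$ is the mean distance from an example to its center. Our algorithm reduces the error from $2\epsilon$ to $\epsilon$ with $O(\Gamma_\epsilon)$ gradients. Conversely, on *every* dataset of $n$ points, every randomized method needs $\Omega(\Gamma_\epsilon/\log^2 n)$ gradients for some loss. For data in a Euclidean space of fixed dimension, the factor $\log^2 n$ disappears.

**Related work.** Stratified sampling [23] improves the constant in the rate of SGD. N-SAGA [11] and the coreset method CRAIG [17] share gradients between neighbors and converge to a neighborhood of the solution. ClusterSVRG [3] uses a given clustering inside a method that makes full passes over the data. Bietti and Mairal [6] showed that keeping one vector per group gives exact convergence with only the within-group variance in the rate, and Kulunchakov and Mairal [13] accelerated this guarantee. Our upper bound uses the same variance decomposition.

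Another line of work assumes Hölder smoothness of order $\eta$ on $[0,1]^D$ and interpolates gradients on a grid [12, 14, 21]. With other parameters fixed, the bound of [12] scales as $\epsilon^{-D/2\eta}$. We obtain $\epsilon^{-D/(D+2\eta)}$, the exponent of randomized integration [20], together with the optimal dependence on $\kappa$. To our knowledge, none of these works gives a lower bound for a prescribed dataset.

Several of our tools are known. Our radii and clustering adapt those of Mettu and Plaxton [16] for facility location, where the sum of the radii estimates the optimal cost [5]. The algorithm combines negative momentum [1, 24] with square-root sampling [2]. The lower bound combines random metric partitions [7, 15], smoothed maxima of affine functions [8, 10, 18], and a direct sum of hard functions [22].

**Paper organization.** Section 2 defines $\Gamma_\epsilon$ and the algorithm. Sections 3 and 4 state the upper and lower bounds. Appendix A treats higher-order smoothness and objectives without strong convexity. Proofs are in Appendices B–D.

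## 2 An Algorithm for Datasets with Metric Structure

Let $(Z,d)$ be a compact metric space and $P$ a probability measure with support $Z$. We take $f$ continuous, suppose $0\in X$, and assume:

- (A1) **smoothness in the parameter**: $f(\cdot,z)$ is convex and $L$-smooth on $\mathbb R^p$ for every $z$;
- (A2) **regularity in the data**: $\|\nabla f(x,z)-\nabla f(x,z')\|\le d(z,z')$ for all $x\in X$ and $z,z'\in Z$.

A Lipschitz constant can be absorbed into $d$. For instance, (A2) holds for logistic regression with bounded data and bounded $X$, with $d$ a multiple of the distance between label-signed features.

A method knows $Z,d,P,X,L,\mu$. A *query* $(x,z)$ returns $f(x,z)$ and $\nabla f(x,z)$. We write $x^*$ for the solution of (1) and $F^*=F(x^*)$.

**Complexity results.** Let $B(z,r)$ be the closed ball and let $\psi(t)=1/t+\sqrt{\kappa/t}$. For $\lambda>0$, define

$$\rho_\lambda(z):=\min\big\{r>0:\ \lambda r\ge\psi\big(P(B(z,r))\big)\big\},\qquad \Gamma(\lambda):=\lambda\,\mathbb E[\rho_\lambda(z)].\tag{3}$$

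To interpret this, give a ball of radius $r$ and mass $t$ a budget of $\lambda rt$ queries. Then $\rho_\lambda(z)$ is the first radius at which the budget covers the cost $1+\sqrt{\kappa t}$ of treating the ball as a separate component.

**Lemma 1 (Properties of the radii).** *The function $\rho_\lambda$ is 1-Lipschitz and at least $(1+\sqrt\kappa)/\lambda$. The equation $\Gamma(\lambda)=\mu\epsilon\lambda^2$ has a unique solution $\lambda_\epsilon$, and*

$$\Gamma_\epsilon:=\Gamma(\lambda_\epsilon)=\frac{(\mathbb E[\rho_{\lambda_\epsilon}(z)])^2}{\mu\epsilon}$$

*is non-increasing in $\epsilon$.*

A *clustering* is a finite partition of $Z$ into sets $Z_j$ of mass $P_j>0$, with centers $c_j\in Z$. Its mean distance is $W=\sum_j\int_{Z_j}d(z,c_j)\,dP$.

**Proposition 2 (Variational form).** *The infimum in (2) lies between $\Gamma_\epsilon/9$ and $18\,\Gamma_\epsilon$.*

*Table 1: Queries needed for $\mathbb E[F(x)-F^*]\le\epsilon$ under (A1) and (A2), omitting logarithms. Here $\sigma_J^2$ is the mean squared distance to the centers for $J$ clusters.*

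| Method | Upper bound | Matching lower bound |
|---|---|---|
| Accelerated SGD [9] | $1+\sqrt\kappa+\sigma_1^2/\mu\epsilon$ | worst-case data |
| Accelerated finite sums [1] | $n+\sqrt{n\kappa}$ | worst-case data |
| $J$ equal clusters [6] | $J+\kappa+\sigma_J^2/\mu\epsilon$ | – |
| $J$ equal clusters, accelerated [13] | $J+\sqrt{J\kappa}+\sigma_J^2/\mu\epsilon$ | – |
| This paper | $\Gamma_\epsilon$ | every dataset |

Since $\sum_j\sqrt{P_j}\le\sqrt J$ and $W\le\sigma_J$, the last row is at most a constant times each of the others.

**Application cases.** Formula (3) can often be evaluated by hand.

*Data of intrinsic dimension $s$.* If $P(B(z,r))\asymp\min(1,r^s)$, then $\Gamma(\lambda)\asymp1+\sqrt\kappa+\lambda^{s/(s+1)}+\kappa^{1/(s+2)}\lambda^{s/(s+2)}$. Hence

$$\Gamma_\epsilon\asymp1+\sqrt\kappa+(\mu\epsilon)^{-\frac s{s+2}}+\kappa^{\frac2{s+4}}(\mu\epsilon)^{-\frac s{s+4}}.$$

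*Long-tailed data.* If $n$ distinct examples are at mutual distance one and $\lambda\ge1+\sqrt\kappa$, then

$$\Gamma(\lambda)=\sum_i\min\big\{\lambda P(i),\,1+\sqrt{\kappa P(i)}\big\}.$$

Uniform weights give the minimum of the first two rows of Table 1. Weights $P(i)\propto i^{-3}$ with $n$ large give $\Gamma_\epsilon\asymp1+\sqrt\kappa+(\mu\epsilon)^{-1/5}$. When the last two terms are equal and large, $J+\sqrt{J\kappa}+W^2/\mu\epsilon$ is $\Omega(\Gamma_\epsilon^{13/9})$ for every clustering, because $W=\Omega(J^{-2})$ for $J\le n/2$. The improvement can therefore be polynomial.

*Data augmentation.* Suppose that each of $n$ examples generates an $s$-dimensional family of perturbations, with $P(B(z,r))\asymp(r/\delta)^s/n$ for small $r$. For small $\epsilon$, we get $\Gamma_\epsilon\asymp n^{2/(s+2)}(\delta^2/\mu\epsilon)^{s/(s+2)}$, in place of the term $\delta^2/\mu\epsilon$ obtained with independent perturbations.

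**Description of the algorithm.** Fix $\lambda$ and write $\rho=\rho_\lambda$, $\Gamma=\Gamma(\lambda)$. Call $z$ a *candidate* if $d(z,c)\ge4\rho(z)$ for every center $c$ chosen so far. While candidates remain, add one of smallest radius as a center. Then assign every point to its nearest center, breaking ties by index. For the resulting clusters, set

$$F_j(x)=\int_{Z_j}f(x,z)\,dP,\qquad\gamma_j=\lambda\int_{Z_j}\rho\,dP.$$

Thus $\sum_j\gamma_j=\Gamma$, and $F_j$ is $L_j$-smooth with $L_j=LP_j$. We estimate $\nabla F_j(x)$ with two queries. Draw $z\in Z_j$ with density $\lambda\rho/\gamma_j$ with respect to $P$, and return

$$G_j(x)=P_j\nabla f(x,c_j)+\frac{\gamma_j}{\lambda\rho(z)}\big(\nabla f(x,z)-\nabla f(x,c_j)\big).\tag{4}$$

Every call to $G_j$ uses a new draw.

---

**Algorithm 1:** Accelerated variance reduction with one period per cluster

**Input:** $x_0\in X$, step-size $\theta$, number of iterations $T$.

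Set $\bar x_0=x_0$ and $q_j=\gamma_j/\Gamma$. Let $m_j$ be the power of two in $[1/q_j,2/q_j)$, and let $\tau_j=1-(1-\theta)^{m_j}$.

For $t=1,\dots,T$:

1. For every $j$ such that $m_j$ divides $t-1$, set $\phi_j=\bar x_{t-1}$ and $v_j=G_j(\phi_j)$.
2. Draw $j\sim q$. With $y_j=\tau_jx_{t-1}+(1-\tau_j)\phi_j$, set $g_t=\sum_lv_l+(G_j(y_j)-v_j)/q_j$.
3. Set $x_t=\Pi_X\big((1-\theta)x_{t-1}-\tfrac\theta\mu g_t\big)$ and $\bar x_t=(1-\theta)\bar x_{t-1}+\theta x_t$, where $\Pi_X$ is the projection onto $X$.

**Output:** $\bar x_T$.

---

**Relationship with accelerated incremental methods.** Katyusha [1] uses one anchor for all components, and its bound involves $\sqrt{J\kappa}$. SSNM [24] gives each component its own random anchor, and its guarantee is on the distance to $x^*$. Converting such a guarantee to function values would multiply our noise term by $\kappa$. In Algorithm 1, each cluster has its own period, but all anchors are snapshots of the same average $\bar x_t$. They coincide at the end, which gives a bound on $F(\bar x_T)$.

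**Memory and limitations.** The method stores two vectors per cluster. We count only queries: the clustering uses distances and weights but no gradients, and its arithmetic cost is not included. Our lower bound concerns general losses with polynomially many parameters. Linear models, or models with few parameters, may be easier.

## 3 Convergence Analysis

We first show that a single number $\gamma_j$ controls both the conditioning and the noise of a cluster.

**Lemma 3 (Cluster budgets).** *The clustering procedure terminates. For every $j$ and $z\in Z_j$,*

$$d(z,c_j)\le4\rho(z)\qquad\text{and}\qquad1+\sqrt{\kappa P_j}\le2\gamma_j.$$

*For $x\in X$, the estimate (4) is unbiased and $\mathbb E\|G_j(x)-\nabla F_j(x)\|^2\le(4\gamma_j/\lambda)^2$.*

We measure progress with the Lyapunov function

$$C_t=F(\bar x_t)-F^*+\frac\mu2\|x_t-x^*\|^2 .$$

**Proposition 4 (Bound on $C_T$).** *Let $F=\sum_jF_j+\frac\mu2\|\cdot\|^2$, where $F_j$ is convex and $L_j$-smooth. Let the numbers $\gamma_j$ satisfy $1+\sqrt{L_j/\mu}\le2\gamma_j$ and have sum $\Gamma$. Let $G_j$ be unbiased for $\nabla F_j$ on $X$, with variance at most $\sigma^2\gamma_j^2$. If $0<\theta\le1/(8\Gamma)$ and $T$ is a multiple of $\max_jm_j$, then*

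$$\mathbb E[C_T]\le(1-\theta)^TC_0+\frac{3\theta\sigma^2\Gamma^2}\mu .$$

A *stage with target $\epsilon$* runs Algorithm 1 with $\lambda=\lambda_\epsilon$ and $\theta=1/(96\Gamma_\epsilon)$. Its length $T$ is the first multiple of $\max_jm_j$ that is at least $200\Gamma_\epsilon$.

**Theorem 5 (Upper bound).** *Assume (A1), (A2) and $F(0)-F^*\le\Delta$ with $\Delta>\epsilon$. Let $K=\lceil\log_2(\Delta/\epsilon)\rceil$. Starting from $0$, run stages with targets $2^{K-1}\epsilon,\dots,2\epsilon,\epsilon$, each initialized at the previous output. The result satisfies $\mathbb E[F(\hat x)-F^*]\le\epsilon$, and the number of queries is at most*

$$816\sum_{k=0}^{K-1}\Gamma_{2^k\epsilon}\le816\,K\,\Gamma_\epsilon .$$

Terms of $\Gamma_\epsilon$ that grow as a power of $1/\epsilon$ sum geometrically, so they do not incur the factor $K$.

## 4 A Lower Bound for Every Dataset

We place independent hard functions on disjoint regions of the dataset. Each region must be light enough for its function to satisfy (A1).

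A *$\lambda$-system* is a finite family of continuous functions $b_i\ge0$ on the data, called bumps, at most one of which is nonzero at each point. Writing $a_i=\mathbb E[b_i(z)]$, we require:

- (B1) for all vectors $v_i$ of norm at most one, the map $z\mapsto\sum_ib_i(z)v_i$ is 1-Lipschitz;
- (B2) for every $i$, either $\lambda a_i\le1$ or $\lambda^2a_i\|b_i\|_\infty\le\kappa$.

The *mass* of the system is $A=\sum_ia_i$.

**Proposition 6 (From bumps to hard losses).** *Suppose that a $\lambda$-system of mass $A$ exists, and let $T\ge1$ be an integer with*

$$4T\le\mu\epsilon\lambda^2\qquad\text{and}\qquad1024\,\mu\epsilon\,T\le A^2.$$

*Take $X=\mathbb R^p$ for a suitable $p=O(T^6)$. For every randomized method making at most $T$ queries, there is a loss satisfying (A1), (A2) and $F(0)-F^*\le12\epsilon$ on which $\mathbb E[F(\hat x)-F^*]>\epsilon$.*

**Lemma 7 (Existence of bumps).** *If $Z$ is covered by $n$ balls of radius $1/(2\lambda)$, there is a $\lambda$-system of mass at least $\mathbb E[\rho_\lambda(z)]/(72(1+\ln n))$.*

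Taking $\lambda=\lambda_\epsilon$ in these two statements gives our lower bound.

**Theorem 8 (Lower bound).** *Let $n_\epsilon\le|Z|$ be the covering number of $Z$ at radius $1/(2\lambda_\epsilon)$. For every $(Z,d,P)$ and all $L,\mu,\epsilon>0$, the conclusion of Proposition 6 holds whenever*

$$1\le T\le\frac{\Gamma_\epsilon}{2304^2\,(1+\ln n_\epsilon)^2}.$$

The method may choose examples adaptively, use function values, and query any point of $\mathbb R^p$.

**On the logarithmic factor.** The squared logarithm cannot be removed from Theorem 8. Take a bounded-degree expander on $n$ vertices, with the graph metric, uniform weights, $\kappa=1$ and $1/\mu\epsilon=\sqrt n$. Then $\mathbb E[\rho_{\lambda_\epsilon}]=\lambda_\epsilon/\sqrt n$. For a small constant $c$, balls of radius $c\log n$ have mass at most $n^{-2/3}$. So, for large $n$, either $\lambda_\epsilon>\sqrt n\log n$ or all radii exceed $c\log n$. In both cases $\Gamma_\epsilon=\Omega(\sqrt n\log^2n)$. However, the Poincaré inequality bounds the gradient variance by a constant, and SGD goes from error $12\epsilon$ to $\epsilon$ in $O(\sqrt n)$ queries.

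## A Extension to Higher-Order Smoothness and General Convex Objectives

Let $Z\subset\mathbb R^D$ be compact, with the Euclidean metric, and let the loss be defined for $z$ in an open convex set containing $Z$. For $\eta>0$ and $k=\lceil\eta\rceil-1$, replace (A2) by:

- (A3) **Hölder regularity in the data**: for $x\in X$, the map $z\mapsto\nabla f(x,z)$ is $C^k$, and each of its partial derivatives of order $k$ is $(\eta-k)$-Hölder with constant one, for the Euclidean norms.

In (3), replace $\lambda r$ by $\lambda r^\eta$ and set $\Gamma(\lambda)=\lambda\mathbb E[\rho_\lambda(z)^\eta]$. As before, let $\Gamma_\epsilon=\Gamma(\lambda_\epsilon)=\mu\epsilon\lambda_\epsilon^2$.

**Theorem 9 (Euclidean data).** *Under (A1) and (A3), the following hold with constants depending only on $D$ and $\eta$.*

1. *Relation (2) holds with $W=\sum_j\int_{Z_j}\|z-c_j\|^\eta\,dP$.*
2. *Accuracy $\epsilon$ is reached with $O(\sum_{l<K}\Gamma_{2^l\epsilon})$ queries, with $K$ as in Theorem 5. All queries use points of $Z$.*
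3. *The conclusion of Proposition 6, with (A3) in place of (A2), holds for $1\le T\le c\,\Gamma_\epsilon$, even if the method may query any $z\in\mathbb R^D$.*

Thus, for every distribution, reducing the error from $12\epsilon$ to $\epsilon$ costs $\Theta(\Gamma_\epsilon)$ queries once $\Gamma_\epsilon$ exceeds a constant. For the uniform distribution on $[0,1]^D$,

$$\Gamma_\epsilon\asymp1+\sqrt\kappa+(\mu\epsilon)^{-\frac D{D+2\eta}}+\kappa^{\frac{2\eta}{D+4\eta}}(\mu\epsilon)^{-\frac D{D+4\eta}}.$$

Using grid partitions in (2) shows that this is an upper bound for every dataset in the cube. The coordinate-wise Hölder condition of [12] implies (A3) after dividing the objective by $O(\sqrt p)$. Their factor $(p/\epsilon)^{D/2\eta}$ therefore improves to $(p/\epsilon)^{D/(D+2\eta)}$, without querying synthetic examples.

**Corollary 10 (Without strong convexity).** *Consider minimizing $F^0(x)=\mathbb E[f(x,z)]$ over $\|x\|\le R$, and compute $\Gamma_\epsilon$ and $n_\epsilon$ with $\mu=16\epsilon/R^2$. If the initial gap is at most $\Delta$, then $O(\Gamma_\epsilon\log(2+\Delta/\epsilon))$ queries suffice. The lower bounds of Theorems 8 and 9 hold, with initial gap at most $20\epsilon$.*

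## B Proofs for the Upper Bound (Sections 2 and 3)

### B.1 Proof of Lemma 1 (Properties of the radii)

The map $r\mapsto P(B(z,r))$ is positive, non-decreasing and right-continuous for $r>0$, and $\psi$ is decreasing. The admissible radii in (3) therefore form a closed half-line. They satisfy $\lambda r\ge\psi(1)=1+\sqrt\kappa$.

If $r$ is admissible at $z$, then $r+d(z,z')$ is admissible at $z'$, since the corresponding ball contains $B(z,r)$. Hence $\rho_\lambda$ is 1-Lipschitz.

For $\lambda'<\lambda$, the definition gives $\rho_\lambda\le\rho_{\lambda'}\le(\lambda/\lambda')\rho_\lambda$. So $\Gamma(\lambda)$ is non-decreasing, $\Gamma(\lambda)/\lambda$ is non-increasing, and $\Gamma$ is continuous. Since $\Gamma\ge1$, the ratio $\Gamma(\lambda)/\lambda^2$ decreases strictly from $\infty$ to $0$. Thus $\lambda_\epsilon$ exists, is unique, and decreases with $\epsilon$. ∎

### B.2 Proof of Lemma 3 (Cluster budgets)

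The candidate set is compact and shrinks at each step. The minimum radius is therefore attained, and centers are chosen in non-decreasing order of radius. Distinct centers satisfy

$$d(c,c')\ge4\max\{\rho(c),\rho(c')\}.\tag{5}$$

Since $\rho\ge1/\lambda$ and $Z$ is compact, the procedure terminates. By (5), $B(c_j,\rho(c_j))\subseteq Z_j$.

Let $z\in Z_j$, and let $c$ be the center whose selection removed $z$ from the candidates. Then $\rho(c)\le\rho(z)$ and $d(z,c_j)\le d(z,c)<4\rho(z)$. If $c\ne c_j$, (5) gives $4\rho(c_j)\le d(c,c_j)\le8\rho(z)$. In both cases, $\rho(c_j)\le2\rho(z)$. Consequently,

$$1+\sqrt{\kappa P_j}=P_j\psi(P_j)\le P_j\,\psi\big(P(B(c_j,\rho(c_j)))\big)\le\lambda P_j\rho(c_j)\le2\gamma_j.$$

The random term in (4) has mean $\int_{Z_j}(\nabla f(x,z)-\nabla f(x,c_j))\,dP$, so $G_j$ is unbiased. By (A2), this term has norm at most $4\gamma_j/\lambda$. ∎

### B.3 Proof of Proposition 2 (Variational form)

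Let $\lambda=\lambda_\epsilon$ and $S=\sum_j(1+\sqrt{\kappa P_j})$. The clustering of Lemma 3 has $S\le2\Gamma_\epsilon$ and $W\le4\mathbb E[\rho]$, so its cost is at most $18\Gamma_\epsilon$.

Conversely, take any clustering and set $w_j=\int_{Z_j}d(z,c_j)\,dP$. Let $r=2w_j/P_j+2\psi(P_j)/\lambda$. Markov's inequality gives $P(B(c_j,r))\ge P_j/2$. Since $\psi(P_j/2)\le2\psi(P_j)\le\lambda r$, we have $\rho(c_j)\le r$. Integrating $\rho(z)\le\rho(c_j)+d(z,c_j)$ and using $\lambda^2=\Gamma_\epsilon/\mu\epsilon$ yields

$$\Gamma_\epsilon\le2S+3\lambda W\le2S+\frac{\Gamma_\epsilon}2+\frac{9W^2}{2\mu\epsilon}.$$

Hence $\Gamma_\epsilon\le9(S+W^2/\mu\epsilon)$. ∎

### B.4 Proof of Proposition 4 (Bound on $C_T$)

All iterates, anchors and query points lie in $X$. We have $\gamma_j\ge1/2$, $L_j\le4\mu\gamma_j^2$, and $\tau_j\le\theta m_j\le1/(4\gamma_j)\le1/2$. These inequalities imply

$$\frac{4\theta L_j}{\mu q_j}\le2\gamma_j\le\frac{1-\tau_j}{\tau_j},\qquad\sum_jL_j\tau_j\le\mu\Gamma\le\frac{\mu(1-\theta)}\theta.\tag{6}$$

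Write $E_j(x)=F_j(x)-F_j(x^*)$ and $E_0(x)=\frac\mu2(\|x\|^2-\|x^*\|^2)$, so that $F-F^*=E_0+\sum_jE_j$.

**One iteration.** Fix $t$, and consider the anchors after step 1. For every $j$, define $y_j$ as in step 2 and set

$$y_j^t=\tau_jx_t+(1-\tau_j)\phi_j,\qquad D_j=F_j(\phi_j)-F_j(y_j)-\langle\nabla F_j(y_j),\phi_j-y_j\rangle.$$

Note that

$$y_j^t-y_j=\tau_j(x_t-x_{t-1})=(1-\tau_j)(\phi_j-y_j)+\tau_j(x^*-y_j)+\tau_j(x_t-x^*).$$

Smoothness at $y_j$, followed by convexity between $y_j$ and $x^*$, gives

$$\frac{E_j(y_j^t)-(1-\tau_j)E_j(\phi_j)}{\tau_j}\le\langle\nabla F_j(y_j),x_t-x^*\rangle-\frac{1-\tau_j}{\tau_j}D_j+\frac{L_j\tau_j}2\|x_t-x_{t-1}\|^2.\tag{7}$$

The point $x_t$ minimizes over $X$ the $(\mu/\theta)$-strongly convex function $\langle g_t,x\rangle+\frac\mu2\|x\|^2+\frac{\mu(1-\theta)}{2\theta}\|x-x_{t-1}\|^2$. Therefore

$$\langle g_t,x_t-x^*\rangle+E_0(x_t)\le\frac\mu{2\theta}\Big[(1-\theta)\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-(1-\theta)\|x_t-x_{t-1}\|^2\Big].\tag{8}$$

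**Noise.** Conditionally on everything before step 2, $g_t$ has mean $\bar g=\sum_j\nabla F_j(y_j)$. Let $x'$ be the result of step 3 with $\bar g$ in place of $g_t$. Since projections are non-expansive,

$$\mathbb E\langle\bar g-g_t,x_t-x^*\rangle=\mathbb E\langle\bar g-g_t,x_t-x'\rangle\le\frac\theta\mu\mathbb E\|g_t-\bar g\|^2.$$

Convexity and smoothness give $\|\nabla F_j(y_j)-\nabla F_j(\phi_j)\|^2\le2L_jD_j$ [19, Theorem 2.1.5]. Refresh times are deterministic, so in total expectation $\mathbb E\|v_j-\nabla F_j(\phi_j)\|^2\le\sigma^2\gamma_j^2$. Hence

$$\mathbb E\|g_t-\bar g\|^2\le\sum_j\frac{\sigma^2\gamma_j^2+\mathbb E\|\nabla F_j(y_j)-v_j\|^2}{q_j}\le3\sigma^2\Gamma^2+\sum_j\frac{4L_j}{q_j}\mathbb E[D_j].$$

Sum (7) over $j$ and use (8). By (6), the terms in $D_j$ and $\|x_t-x_{t-1}\|^2$ have non-positive coefficients. We obtain

$$\mathbb E\Big[E_0(x_t)+\sum_j\frac{E_j(y_j^t)-(1-\tau_j)E_j(\phi_j)}{\tau_j}\Big]\le\frac\mu{2\theta}\mathbb E\Big[(1-\theta)\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2\Big]+\frac{3\theta\sigma^2\Gamma^2}\mu.\tag{9}$$

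**Summation over periods.** Let $A_t=(1-\theta)^{-t}$. Then $\theta A_t=A_t-A_{t-1}$ and $A_t\bar x_t=A_{t-1}\bar x_{t-1}+\theta A_tx_t$.

Consider a period $s<t\le s'=s+m_j$ of cluster $j$. During it, $\phi_j=\bar x_s$. Since $A_s=(1-\tau_j)A_{s'}$,

$$\sum_{t=s+1}^{s'}\frac{\theta A_t}{\tau_j}=A_{s'},\qquad\sum_{t=s+1}^{s'}\frac{\theta A_t}{\tau_j}\,y_j^t=A_{s'}\bar x_{s'}.$$

Jensen's inequality gives

$$\sum_{t=s+1}^{s'}\theta A_t\,\frac{E_j(y_j^t)-(1-\tau_j)E_j(\bar x_s)}{\tau_j}\ge A_{s'}E_j(\bar x_{s'})-A_sE_j(\bar x_s).$$

Similarly, $\theta A_tE_0(x_t)\ge A_tE_0(\bar x_t)-A_{t-1}E_0(\bar x_{t-1})$.

Multiply (9) by $\theta A_t$ and sum over $t$. Every cluster ends a period at time $T$, so the sums telescope:

$$A_T\,\mathbb E[C_T]\le C_0+(A_T-1)\frac{3\theta\sigma^2\Gamma^2}\mu.\qquad∎$$

### B.5 Proof of Theorem 5 (Upper bound)

Consider a stage with target $\epsilon$ whose input has expected error at most $2\epsilon$. Strong convexity gives $\mathbb E[C_0]\le4\epsilon$. By Lemma 3, Proposition 4 applies with $\sigma=4/\lambda_\epsilon$. Its noise term is $48\theta\Gamma_\epsilon\epsilon=\epsilon/2$, and $(1-\theta)^T\le e^{-200/96}\le1/8$. The output thus has expected error at most $\epsilon$.

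Since $m_j<2\Gamma_\epsilon/\gamma_j\le4\Gamma_\epsilon$, we have $T\le204\Gamma_\epsilon$. Step 2 uses $T$ estimates and step 1 uses $\sum_jT/m_j\le T$. Each estimate costs two queries, for a total of at most $816\Gamma_\epsilon$. Induction over the stages concludes the proof. ∎

## C Proofs for the Lower Bound (Section 4)

### C.1 Proof of Proposition 6 (From bumps to hard losses)

Set

$$M=4T,\qquad R=4\sqrt{\epsilon/\mu},\qquad\xi=R/\sqrt M,\qquad\alpha=2\mu\xi.$$

The two hypotheses become $\alpha\ge8/\lambda$ and $A\ge2\alpha M$.

**Grouping the bumps.** A bump of mean $a\ge\alpha$ forms a group on its own, with *length* $\lfloor a/\alpha\rfloor\ge a/(2\alpha)$. Merge the other bumps greedily into groups of total mean in $[\alpha,2\alpha)$, each of length one. The unused mean is less than $\alpha$. The total length thus exceeds $(A-\alpha)/(2\alpha)\ge M-1/2$, so it is at least $M$.

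Shorten or discard groups until their lengths $k_i\ge1$ sum to $M$. Let $\tilde b_i$ be the sum of the bumps in group $i$, scaled down so that $\mathbb E[\tilde b_i]=\alpha k_i$. A group with $k_i\ge2$ consists of one bump $b$, of mean $a\ge\alpha k_i>1/\lambda$. By (B2),

$$\|\tilde b_i\|_\infty\frac{32k_i}\xi\le\frac{64\mu\,a\|b\|_\infty}{\alpha^2}\le\mu\lambda^2a\|b\|_\infty\le L.\tag{10}$$

**The loss.** Let $Q=4\cdot160^2M^5$ and $p=MQ$. Give group $i$ its own block $x^i\in\mathbb R^{k_i\times Q}$ of parameters. In every row of every block, choose one *secret* coordinate, uniformly and independently. For a block $u$, write $u_l$ for the value of the secret coordinate in row $l$. Let $\delta_i=\xi/(16k_i)$.

If $k_i=1$, set $h_i(u)=-u_1/2$. Otherwise, set

$$H_i(u)=\max\Big\{\|u\|-2R,\ \max_{1\le l\le k_i}\big(-\tfrac12u_l-l\delta_i\big)\Big\},\qquad h_i(u)=\min_v\Big\{H_i(v)+\frac{\|u-v\|^2}{\delta_i}\Big\}.$$

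The function $H_i$ is convex and 1-Lipschitz. Its Moreau envelope $h_i$ is convex, 1-Lipschitz and $(2/\delta_i)$-smooth, with $H_i-\delta_i/4\le h_i\le H_i$. The minimizer $v$ is within $\delta_i/2$ of $u$, and $\nabla h_i(u)=2(u-v)/\delta_i$. So the value and gradient of $h_i$ at $u$ depend only on $H_i$ in that ball.

Define

$$f(x,z)=\sum_i\tilde b_i(z)h_i(x^i),\qquad F^0(x)=\mathbb E_z[f(x,z)]=\alpha\sum_ik_ih_i(x^i).$$

Assumption (A1) follows from (10) and the disjointness of the bumps. Assumption (A2) follows from (B1).

**Each query reveals at most one secret.** A query *visits* group $i$ if $\tilde b_i(z)>0$. It visits at most one group. Consider a modified oracle that, on the $t$-th visit to a group with $k_i\ge2$, deletes the affine pieces $l>t$ from $H_i$ before forming the envelope. Other answers are unchanged. For $t\le k_i$, declare the $t$-th secret of a group revealed after its $t$-th visit.

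Run the method with this oracle. By induction, every query and the output are functions of the random seed and of the secrets already revealed. Conditionally on these, the unrevealed secrets are independent and uniform.

Let $\mathcal E$ be the event that both of the following hold:

- at every visit to a group $i$ with $\|x^i\|\le5R$, all unrevealed secret coordinates of $x^i$ have magnitude at most $\delta_i/2$;
- if $\|\hat x\|\le5R$, the same bound holds in every block of the output $\hat x$.

A vector of norm at most $5R$ has at most $(10R/\delta_i)^2\le160^2M^3$ coordinates of magnitude above $\delta_i/2$. There are at most $(T+1)M\le M^2$ pairs of a point and a secret. A union bound gives $\Pr(\mathcal E)\ge3/4$.

On $\mathcal E$, the modified answers are the true answers. To see this, consider the $t$-th visit to group $i$, with $t<k_i$, and let $\|v-x^i\|\le\delta_i/2$.

- If $\|x^i\|>5R$, then $\|v\|-2R\ge\|v\|/2$, so the norm term dominates every affine piece.
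- Otherwise $|v_l|\le\delta_i$ for all $l\ge t$. Piece $t$ is then at least $-(t+\frac12)\delta_i$, and every later piece is at most this value.

In both cases, deleting the later pieces does not change $H_i$ on the relevant ball. The true and modified runs therefore coincide on $\mathcal E$.

**Suboptimality.** Let $x^\circ$ equal $\xi$ on the secret coordinates and zero elsewhere. Then $\|x^\circ\|=R$, and every $h_i$ is at most $-\xi/2$ there. Hence

$$F^0(x^\circ)\le-\mu R^2,\qquad F^*\le-\mu R^2/2.\tag{11}$$

Averaging the affine pieces gives $h_i(u)\ge-\|u\|/(2\sqrt{k_i})-\xi/8$ for all $u$. If $|u_{k_i}|\le\delta_i/2$, the last piece gives the better bound $h_i(u)\ge-\xi/8$. Both bounds also hold when $k_i=1$. The first bound and Cauchy–Schwarz yield

$$F^0(x)\ge-\mu R\|x\|-\mu R^2/4\qquad\text{for all }x.\tag{12}$$

Thus $F^*\ge-3\mu R^2/4=-12\epsilon$. Since $F(0)\le0$, the initial gap is at most $12\epsilon$.

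The groups visited at least $k_i$ times have total length at most $T=M/4$. In every other group, the last secret is unrevealed. So, on $\mathcal E$ and if $\|\hat x\|\le5R$,

$$F^0(\hat x)\ge-\mu R\|\hat x\|/2-\mu R^2/4,\tag{13}$$

which gives $F(\hat x)\ge-3\mu R^2/8$. If $\|\hat x\|>5R$, then (12) gives $F(\hat x)\ge0$.

By (11), the error on $\mathcal E$ is at least $\mu R^2/8=2\epsilon$. Its expectation over the secrets and the seed is at least $3\epsilon/2$. Some fixed choice of secrets therefore gives the required loss. ∎

### C.2 Proof of Lemma 7 (Existence of bumps)

**A criterion for (B2).** Suppose that $b$ vanishes outside $B(c,r)$, where $r<\rho(c)$, and that $0\le b\le r/2$. Let $t=P(B(c,r))$. Since $r$ is not admissible in (3),

$$\lambda rt/2<\max\{1,\sqrt{\kappa t}\}.$$

If the maximum is one, then $\lambda\mathbb E[b]\le1$. Otherwise, $\lambda^2\mathbb E[b]\|b\|_\infty\le\lambda^2(r/2)^2t\le\kappa$. So $b$ satisfies (B2).

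**Construction.** Order the $n$ centers of the cover uniformly at random, and independently draw $u$ uniformly in $[1/2,1)$. Assign each $z$ to the first center $c$ with $d(z,c)\le u\rho(c)$. Such a center exists because $u\rho(c)\ge1/(2\lambda)$. For the resulting cells $V_c$, set

$$b_c(z)=\tfrac12\min\big\{\rho(c)/2,\ d(z,Z\setminus V_c)\big\},$$

with $d(z,\emptyset)=\infty$. The criterion applies with $r=u\rho(c)$. Each $b_c$ is $\frac12$-Lipschitz, and at most two bumps are nonzero on any given pair of points. This proves (B1).

**Mass.** Fix $z$ and let $t=\rho(z)/(18(1+\ln n))$. Set $s_c=(d(z,c)-t)/\rho(c)$. Say that $c$ *reaches* if $u\ge s_c$, and that it *covers* if $u\ge s_c+2t/\rho(c)$. A center that does not reach receives no point of $B(z,t)$. Hence, if the first reaching center covers, its cell contains $B(z,t)$.

Only centers with $s_c<1$ can reach. For these, $\rho(z)\le\rho(c)+d(z,c)\le2\rho(c)+t$, so $\rho(c)\ge4\rho(z)/9$. Such a center reaches without covering with probability at most $4t/\rho(c)\le9t/\rho(z)$.

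Rank the centers by increasing $s_c$. If the center of rank $j$ reaches, so do all centers of lower rank. Conditionally on $u$, it is then the first reaching center with probability at most $1/j$. The first reaching center therefore fails to cover with probability at most

$$\frac{9t}{\rho(z)}\sum_{j=1}^n\frac1j\le\frac12.$$

When it covers, $b_c(z)\ge t/2$, because $\rho(c)/2\ge t$. So $\sum_cb_c(z)$ has expectation at least $t/4$ over the random partition. Integrating over $z$, some partition has the stated mass. ∎

## D Proofs for the Extensions (Appendix A)

### D.1 Proof of Theorem 9 (Euclidean data)

All constants below depend only on $D$ and $\eta$. The proof of Lemma 1 applies with the comparison $\rho_\lambda^\eta\le\rho_{\lambda'}^\eta\le(\lambda/\lambda')\rho_\lambda^\eta$. In particular, $\rho_\lambda$ remains 1-Lipschitz and bounded away from zero. Take $\lambda=\lambda_\epsilon$ and write $\omega=\rho^\eta$, so that $\Gamma_\epsilon=(\mathbb E[\omega])^2/\mu\epsilon$.

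Use the same clustering procedure, with $\gamma_j=\lambda\int_{Z_j}\omega\,dP$. The argument of B.2 gives

$$\|z-c_j\|\le4\rho(z)\quad\text{for }z\in Z_j,\qquad1+\sqrt{\kappa P_j}\le2^\eta\gamma_j.\tag{14}$$

**Variational form.** By (14), this clustering has cost $O(\Gamma_\epsilon)$. For the converse, repeat B.3 with $w_j=\int_{Z_j}\|z-c_j\|^\eta dP$ and $r^\eta=2w_j/P_j+2\psi(P_j)/\lambda$. Using $\omega(z)\le2^\eta(\omega(c_j)+\|z-c_j\|^\eta)$ gives $\Gamma_\epsilon\le2^\eta(2S+3\lambda W)$. Hence $\Gamma_\epsilon=O(S+W^2/\mu\epsilon)$.

**Upper bound.** We replace (4) by an interpolation estimate built on a barycentric spanner [4]. Let $m(z)$ be the vector of monomials of degree at most $k$. The vectors $m(z)/\omega(z)$, for $z\in Z_j$, are bounded and span a space of dimension $s=O(1)$. Choose $z_1,\dots,z_s\in Z_j$ whose determinant in this space is at least half the supremum in absolute value. By Cramer's rule,

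$$\frac{m(z)}{\omega(z)}=\sum_{l=1}^s\beta_l(z)\frac{m(z_l)}{\omega(z_l)},\qquad|\beta_l(z)|\le2.$$

Define

$$I(x,z)=\sum_{l=1}^s\beta_l(z)\frac{\omega(z)}{\omega(z_l)}\nabla f(x,z_l).$$

This rule reproduces polynomials of degree at most $k$ on $Z_j$. By (A3) and (14), the Taylor polynomial of $\nabla f(x,\cdot)$ at $c_j$ has error at most $C\omega(z)$ at every $z\in Z_j$. Subtracting it gives $\|\nabla f(x,z)-I(x,z)\|\le(1+2s)C\omega(z)$.

Draw $z\in Z_j$ with density $\lambda\omega/\gamma_j$, and set

$$G_j(x)=\int_{Z_j}I(x,z')\,dP(z')+\frac{\gamma_j}{\lambda\omega(z)}\big(\nabla f(x,z)-I(x,z)\big).$$

This estimate is unbiased, uses $s+1$ queries, and has variance $O(\gamma_j^2/\lambda^2)$. Apply Proposition 4 with the budgets $2^\eta\gamma_j$. Its noise term is $O(\theta\Gamma_\epsilon\epsilon)$. Taking $\theta$ to be a small constant times $1/\Gamma_\epsilon$, a stage of $O(\Gamma_\epsilon)$ queries reduces the expected error from $2\epsilon$ to $\epsilon$, as in B.5.

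**Lower bound.** Choose a maximal family of points $c\in Z$ whose Euclidean balls of radius $\rho(c)/17$ are disjoint. This family is finite. By maximality and the Lipschitz property, every $z\in Z$ satisfies $17\|z-c\|\le2\rho(c)+\|z-c\|$ for some $c$. So the balls $B(c,\rho(c)/8)$ cover $Z$.

If $B(c,\rho(c)/4)$ meets $B(c',\rho(c')/4)$, then $\rho(c')/\rho(c)\in[3/5,5/3]$. Comparing volumes shows that each such ball meets $O(1)$ others. We can thus color them with $O(1)$ colors so that balls of the same color are disjoint.

Fix a smooth function $\chi:\mathbb R^D\to[0,1]$, supported in the open unit ball and equal to one on $B(0,1/2)$. With $r_c=\rho(c)/4$, set

$$b_c(z)=c_0\,r_c^\eta\,\chi\big((z-c)/r_c\big).$$

Choose $c_0\le1/2$ so that the derivatives of order $k$ of $b_c$ are $(\eta-k)$-Hölder with constant $1/2$. By scaling, $c_0$ does not depend on $r_c$.

Within one color, at most two supports meet any given pair of points. So $\sum_cb_c(z)v_c$ has the regularity required in (A3) on all of $\mathbb R^D$ whenever $\|v_c\|\le1$. The criterion of C.2, with $r^\eta/2$ as the height bound, gives (B2).

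On $Z\cap B(c,\rho(c)/8)$, we have $\rho(z)\le9\rho(c)/8$, and hence $b_c(z)\ge c_0(2/9)^\eta\omega(z)$. Some color therefore has mass $A=\Omega(\mathbb E[\omega])$, that is, $A^2=\Omega(\mu\epsilon\Gamma_\epsilon)$.

The proof in C.1 uses (B1) only to verify regularity in the data, and any query $z\in\mathbb R^D$ still visits at most one group. It applies for $1\le T\le c\,\Gamma_\epsilon$. ∎

### D.2 Proof of Corollary 10 (Without strong convexity)

For the upper bound, add $\frac\epsilon{2R^2}\|x\|^2$ to $F^0$ and solve to accuracy $\epsilon/2$ on the ball. This changes values by at most $\epsilon/2$ and does not increase the initial gap. By (2), changing $\mu$ and $\epsilon$ by constant factors changes $\Gamma_\epsilon$ by a constant factor. Theorem 5 or Theorem 9 gives the claim.

For the lower bound, use the loss of C.1 with $\mu=16\epsilon/R^2$, so that the radius in that proof is $R$. The point $x^\circ$ is feasible. On $\mathcal E$, (11) and (13) show that every feasible output satisfies $F^0(\hat x)-F^0(x^\circ)\ge\mu R^2/4=4\epsilon$. The expected error is thus at least $3\epsilon$ for some choice of secrets. By (12), the initial gap is at most $5\mu R^2/4=20\epsilon$. ∎
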